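\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Limits of Pulsed Squeezing in an Ohmic Heat Bath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how far open-loop control of the spring constant can reduce the position variance, at one chosen instant, of an oscillator attached to Lamb's string (an Ohmic bath without cutoff). The system starts in equilibrium, and the total strength $\Lambda$ of the control tends to infinity with the other parameters fixed. For the quantum oscillator the least variance obtainable with a fixed number $N$ of pulses is asymptotic to an explicit constant times $\Lambda^{-2}\log\cdots\log\Lambda$, with $N$ logarithms. To come within any given factor $K>1$ of the best possible control, $\log^*\Lambda+O_K(1)$ pulses are necessary and sufficient. For the classical oscillator the least variance has order $\Lambda^{-3+3^{1-N}}$ with $N$ pulses and $\Lambda^{-3}$ with arbitrary controls, and we find the sharp constants in both laws.
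\end{abstract}

\section{Introduction}

In this paper we ask how much squeezing can be obtained from a given total pulse strength when the oscillator is in contact with a heat bath. Bloch and Rojo [2000] posed squeezing as a control problem. They computed the effect of one impulsive change of the spring constant on a quantum oscillator tied to an infinite string, the model of Lamb [1900], and they noted that with dissipation further pulses are needed to maintain the squeezing. Here we optimize over all pulse sequences in that model.

Repeated pulses have been studied in many settings, see for example Janszky and Adam [1992] on frequency jumps, Leibscher and Averbukh [2002] on focusing by unequally spaced kicks, and Agarwal and Kim [2011]. Closest to our setting are Asjad et al.\ [2014], who compute the stationary squeezing of a periodically kicked oscillator in a Markov approximation, and Marocco, Moore and Carney [2026], who find the noise floor of a periodic sequence of frequency jumps. Zerbe and H\"anggi [1995] solve the dissipative quantum oscillator under periodic modulation, and Plyukhin [2024] treats one pulse in a classical bath. Numerical optimizations appear in Galve and Lutz [2008] and Schmidt et al.\ [2011]. The lower bounds of Massel [2026] concern steady states of time-invariant Markovian networks. We know of no earlier sharp bound for the damped oscillator that holds for every pulse sequence of given strength.

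Let the oscillator have unit mass and damping constant $\gamma$. We show that as the total strength $\Lambda$ tends to infinity, at any fixed temperature, the least quantum variances with one, two, three, \dots\ pulses are asymptotic to
\[
\frac{\hbar\gamma}{\pi}\,\frac{\log\Lambda}{\Lambda^2},\qquad
\frac{\hbar\gamma}{2\pi}\,\frac{\log\log\Lambda}{\Lambda^2},\qquad
\frac{\hbar\gamma}{2\pi}\,\frac{\log\log\log\Lambda}{\Lambda^2},\qquad\dots
\]
Our error bound is uniform in the number of pulses (Theorem 2). Arbitrary controls reach a floor of order $\hbar\gamma/\Lambda^2$. The number of pulses needed to approach it is, up to an additive constant, the number $\log^*\Lambda$ of logarithms that bring $\Lambda$ down to at most $1$ (Theorem 3).

The classical oscillator behaves differently. Its least variances have orders $\Lambda^{-2}$, $\Lambda^{-8/3}$, $\Lambda^{-26/9},\dots$, and these are attained asymptotically by sequences in which each pulse is three times as strong as the one before. Arbitrary controls reach $2\gamma T\kappa_c/\Lambda^3$ at temperature $T$, where $\kappa_c\approx14.97$ is an explicit algebraic number (Theorem 1).

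\section{The Control Setting}

Eliminating the string from Lamb's model gives the exact Langevin equation
\begin{equation}
\ddot q+\gamma\dot q+(\omega^2+u)q=\xi,\qquad \gamma,\omega>0 ,
\label{langevin}
\end{equation}
where $u$ is the control. The force $\xi$ is carried by the incoming waves and does not depend on $u$. It has mean zero, and at temperature $T\ge0$ (with $k_B=1$) its symmetrized correlation is
\[
\frac{\hbar\gamma}{\pi}\int_0^\infty \nu\coth\frac{\hbar\nu}{2T}\,\cos\nu(t-t')\,d\nu ,
\]
where the $\coth$ is $1$ if $T=0$; see Ford, Lewis and O'Connell [1988]. In the classical case $T>0$ and the correlation is $2\gamma T\delta(t-t')$. We take these equations as the definition of the model and make no weak coupling approximation.

We observe $q$ at $t=0$ and write $s=-t$ for the time remaining before the observation. A \emph{control} is a finite signed measure $u$ on $s>0$ with bounded support, and the system is in equilibrium before it acts. Its \emph{strength} is its total variation $\|u\|$. A \emph{pulse} is a point mass. We write $V_N^c(\Lambda)$ and $V_N^q(\Lambda)$ for the classical and quantum infima of $\langle q^2\rangle$ over sums of at most $N$ pulses with $\|u\|\le\Lambda$. For $N=\infty$ all controls with $\|u\|\le\Lambda$ are allowed. The unit of time is fixed throughout. Positive constants $c,C$ may depend on $\gamma,\omega,T,\hbar$, and in Section 3 also on $N$.

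\paragraph{The variance.}
The solution of (\ref{langevin}) is $q(0)=\int_0^\infty G(s)\xi(-s)\,ds$, where $G$ solves the adjoint equation
\begin{equation}
G''+\gamma G'+(\omega^2+u)G=0,\qquad G(0)=0,\quad G'(0)=1 .
\label{adjoint}
\end{equation}
The function $G$ is Lipschitz and decays exponentially. We extend functions on the half-line by zero to the left. The classical variance is $2\gamma T\int G^2$. Since $1\le\coth y\le1+1/y$, the quantum variance satisfies
\begin{equation}
\frac{\hbar\gamma}{\pi}E(G)\le\langle q^2\rangle\le\frac{\hbar\gamma}{\pi}E(G)+2\gamma T\int_0^\infty G^2 ,
\label{qvar}
\end{equation}
where $E(f)=\int_0^\infty\nu|\hat f(\nu)|^2d\nu$ and $\hat f(\nu)=\int f(x)e^{i\nu x}dx$. By Plancherel's theorem,
\begin{equation}
E(f)=\iint_{x<y}\frac{(f(x)-f(y))^2}{(x-y)^2}\,dx\,dy
=\int_0^\infty\frac{f^2}{x}\,dx+\iint_{0<x<y}\frac{(f(x)-f(y))^2}{(x-y)^2}\,dx\,dy .
\label{E}
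\end{equation}
We use (\ref{E}) as the definition when $f\notin L^2$. The seminorm $\sqrt E$ is invariant under translations and dilations of $x$, and it is bounded by a multiple of the $H^1(\mathbb R)$ norm.

In the last integral put $x=e^\alpha$, $y=e^{\alpha+r}$ and $F(\alpha)=f(e^\alpha)$. The measure $dx\,dy/(x-y)^2$ becomes $d\alpha\,dr/4\sinh^2(r/2)$, and $\int(F(\alpha+r)-F(\alpha))^2d\alpha\le r^2\int F'^2$. Hence
\begin{equation}
\int_0^\infty\frac{f^2}{x}\,dx\le E(f)\le\int_0^\infty\frac{f^2}{x}\,dx+\frac{\pi^2}{3}\int_0^\infty xf'^2\,dx .
\label{local}
\end{equation}

We shall also use the following identity, which is checked by differentiation. If $G$ solves the equation in (\ref{adjoint}) with $u=0$ on $(s,\infty)$, then
\begin{equation}
2\gamma\int_s^\infty G^2=G(s)^2+\omega^{-2}\bigl(G'(s+)+\gamma G(s)\bigr)^2 .
\label{tail}
\end{equation}

\paragraph{Removing the free motion.}
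Let $\phi$ be the solution for $u=0$ with $\phi(0)=1$ and $\phi'(0)=-\gamma$, so that $2\gamma\int_0^\infty\phi^2=1$. Put $\tau(s)=\int_0^se^{-\gamma r}\phi(r)^{-2}dr$. Fix $\delta_0\in(0,1]$ such that $\phi$ and $\tau'$ lie in $[1/2,2]$ on $[0,\delta_0]$. For any $M>0$, Liouville's transformation
\begin{equation}
G(s)=M^{-1}\phi(s)\,g(x),\qquad x=M\tau(s),
\label{liouville}
\end{equation}
turns (\ref{adjoint}) on $[0,\delta_0]$ into
\begin{equation}
g''+vg=0,\qquad g(0)=0,\quad g'(0)=1 ,
\label{profile}
\end{equation}
where $v$ is the image of the measure $u/(M\tau')$. We call a solution of (\ref{profile}) a \emph{profile}, and $\|v\|$ its strength. Pulses correspond to pulses of the same sign. A profile with finitely many pulses is a polygon, whose slope changes by $-\lambda_kg(x_k)$ at a pulse of mass $\lambda_k$ at $x_k$.

The functions $\phi$, $\tau'$ and $\tau/s$ are all $1+O(s)$. Given a control with $\|u\|\le\Lambda$ and $\Lambda$ large, take $\delta=1/\log\Lambda$, $M=\Lambda\max_{[0,\delta]}(1/\tau')$ and $L=M\tau(\delta)$. We obtain a profile of strength at most $1$ on $[0,L]$, with $L\ge\Lambda/\log\Lambda$ and
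\begin{equation}
\Lambda^3\int_0^\infty G^2\ge(1-C\delta)\int_0^Lg^2\,dx,\qquad
\Lambda^2E(G)\ge(1-C\delta)\int_0^L\frac{g^2}{x}\,dx .
\label{down}
\end{equation}

For the opposite direction, let $f$ be Lipschitz with $f(0)=0$, and equal to a constant $h$ on $[X,\infty)$, where $1\le X\le M\tau(\delta_0)$. Define $\Phi_Mf(s)=\phi(s)f(M\tau(s))$, continued as $h\phi(s)$ for $s>\delta_0$. If $f$ is a profile with measure $v$, then $G=M^{-1}\Phi_Mf$ solves (\ref{adjoint}) for a control with
\begin{equation}
\|u\|=(1+O(X/M))\,M\|v\| .
\label{strength}
\end{equation}
Whether or not $f$ is a profile, we have
\begin{align}
2\gamma\int_0^\infty(\Phi_Mf)^2&=(1+O(X/M))\Bigl(\frac{2\gamma}{M}\int_0^Xf^2+h^2\Bigr),\label{upc}\\
E(\Phi_Mf)&\le(1+CX/M)\int_0^X\frac{f^2}{x}+h^2\log M+C\Bigl(\sup f^2+\int_0^Xxf'^2\Bigr).\label{upq}
\end{align}
The first formula is a change of variables. For the second, apply (\ref{local}). The point $x=X$ corresponds to a time $s_X\ge1/(2M)$, so $\int_{s_X}^\infty\phi^2ds/s\le\log M+C$. The derivative term is at most $2\sup f^2\int s\phi'^2+C\int xf'^2$.

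\section{Classical Squeezing in a Heat Bath}

In this section we compute the asymptotics of $V_N^c$, first for fixed finite $N$ and then for $N=\infty$.

\paragraph{A sequence of $N$ pulses.}
Put $\theta=3^{1-N}$ and $H_k=\Lambda^{(\theta-3^{k-N})/2}$ for $1\le k\le N$. Then
\[
H_1=1,\qquad H_k^3=\Lambda^\theta H_{k+1},\qquad H_N^2=\Lambda^{\theta-1},
\]
and the ratios $H_k/H_{k+1}$ tend to infinity and are at most $\Lambda^{1/3}$.

Given positive heights $h_1,\dots,h_N$ and positive slopes $\sigma_1,\dots,\sigma_{N-1}$, set $\sigma_0=1$ and $\sigma_N=0$. The corresponding \emph{zigzag} is the polygon that leaves the origin with slope $1$, has its $k$th vertex at height $(-1)^{k-1}h_k$, and leaves that vertex with slope $(-1)^k\sigma_k$. It is a profile with $N$ positive pulses, given by
\begin{equation}
x_1=h_1,\qquad x_{k+1}-x_k=\frac{h_k+h_{k+1}}{\sigma_k},\qquad
\lambda_k=\frac{\sigma_{k-1}+\sigma_k}{h_k}.
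\label{zigzag}
\end{equation}
Choose $h_k=\eta_kH_k$ and $\sigma_{k-1}=\mu_kh_k$, with fixed positive $\eta_k,\mu_k$ such that $\sum\mu_k=1$ and $\eta_1=1/\mu_1$. Then $\lambda_k\to\mu_k$ and $x_N=O(\Lambda^{1/3})$. The integral of $g^2$ over $[x_k,x_{k+1}]$ is $(h_k^3+h_{k+1}^3)/3\sigma_k$. By (\ref{strength}) we may take $M=(1-o(1))\Lambda$, and then (\ref{upc}) gives
\begin{equation}
\frac{\Lambda^{3-\theta}\langle q^2\rangle}{T}\longrightarrow
F(\mu,\eta):=\sum_{k=1}^{N-1}\frac{2\gamma\,\eta_k^3}{3\mu_{k+1}\eta_{k+1}}+\eta_N^2 .
\label{F}
\end{equation}

Call the $N$ terms on the right $F_k$. Use the weights $w_k=2\cdot3^{-k}$ for $k<N$ and $w_N=\theta$, which sum to $1$. The variables $\eta_2,\dots,\eta_N$ cancel from the weighted geometric mean, so for all positive $\mu,\eta$,
\begin{equation}
F\ge\prod_{k=1}^N\Bigl(\frac{F_k}{w_k}\Bigr)^{w_k}
=\Bigl(\frac{2\gamma}3\Bigr)^{1-\theta}\eta_1^2\prod_{k=1}^Nw_k^{-w_k}\prod_{k=2}^N\mu_k^{-2\cdot3^{1-k}} .
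\label{amgm}
\end{equation}
Equality can be attained: choose $\eta_2,\dots,\eta_N$ in turn so that $F_k/w_k$ equals the right side for $k<N$, and the identity in (\ref{amgm}) forces the same for $k=N$. Subject to $\eta_1\ge1/\mu_1$ and $\sum\mu_k\le1$, the right side is least when both constraints are equalities and $\mu_k$ is proportional to $3^{-k}$. Thus
\begin{equation}
\min F=K_N\Bigl(\frac{2\gamma}3\Bigr)^{1-\theta},\qquad
K_N=\prod_{k=1}^Nw_k^{-w_k}\Bigl(\frac{3^k(1-3^{-N})}{2}\Bigr)^{2\cdot3^{1-k}} .
\label{KN}
\end{equation}

\paragraph{No $N$ pulses do better.}
Consider controls with at most $N$ pulses of either sign, with $\|u\|\le\Lambda\to\infty$ and $\Lambda^{3-\theta}\langle q^2\rangle$ bounded. Apply (\ref{liouville}) with $M=\Lambda$ on all of $[0,\delta_0]$. The profile has strength at most $2$ on an interval of length $L=\Lambda\tau(\delta_0)$, and $\int_0^Lg^2\le C\Lambda^\theta$.

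Let $x_0=0$, and let $x_1<x_2<\cdots$ be the pulses in $(0,L)$. Write $h_k=|g(x_k)|$. On the segment beginning at $x_k$, let $\sigma_k$ be the absolute slope and $B_k$ the integral of $g^2$. The jump condition and integration of $(g^3)'$ give
\begin{equation}
\sigma_{k-1}\le\sigma_k+|\lambda_k|h_k,\qquad h_k^3\le h_{k+1}^3+3\sigma_kB_k .
\label{rec}
\end{equation}
Let the longest segment begin at $x_j$. Its length is at least $c\Lambda$ and $g$ is affine on it, so $B_j\ge c\Lambda(h_j+\Lambda\sigma_j)^2$. Hence
\[
h_j+\Lambda\sigma_j\le CH_N .
\]
Since $\sigma_0=1$, we have $j\ge1$ for large $\Lambda$. Backward induction with (\ref{rec}) now yields
\[
h_k+\sigma_{k-1}\le CH_{k+N-j},\qquad 1\le k\le j .
\]
At $k=1$ this forces $j=N$. In particular all $N$ pulses lie in $(0,L)$.

Pass to a subsequence along which
\[
h_k/H_k\to\eta_k,\qquad \sigma_{k-1}/H_k\to\rho_k,\qquad
B_k/\Lambda^\theta\to\beta_k,\qquad|\lambda_k|\to\mu_k .
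\]
From (\ref{rec}) we get $\rho_k\le\mu_k\eta_k$ for $k\le N$ and $\eta_k^3\le3\rho_{k+1}\beta_k$ for $k<N$. Since $\rho_1=1$, all the $\rho_k,\mu_k,\eta_k$ are positive, and $\eta_1\ge1/\mu_1$. It follows that $x_{k+1}-x_k\le(h_k+h_{k+1})/\sigma_k=O(\Lambda^{1/3})$ for $k<N$. So the time $s_N$ corresponding to $x_N$ tends to zero, and therefore $\sum\mu_k\le1$. Applying (\ref{tail}) at $s_N$, we find
\[
\liminf\frac{\Lambda^{3-\theta}\langle q^2\rangle}{T}\ge2\gamma\sum_{k=1}^{N-1}\beta_k+\eta_N^2\ge F(\mu,\eta).
\]
Thus the constant (\ref{KN}) is optimal.

\paragraph{A control of unrestricted shape.}
Let $a\approx0.56043$ be the positive root of $3a^4+4a^3=1$, and put
\[
m=a^{-1}+a^3+2a^2=2a^2(2a+3)\approx2.5885,\qquad x_*=a+(1-a)/a^3 .
\]
Consider the profile
\[
g_*(x)=\begin{cases}
x,&0\le x\le a,\\
a-a^4(x-a),&a\le x\le x_*,\\
(x-x_*+a^{-2})^{-1},&x\ge x_* .
\end{cases}
\]
Its measure consists of a pulse of mass $a^{-1}+a^3$ at $a$ and the density $-2g_*^2$ on $x>x_*$. Its strength is $m$, and $\int g_*^2=m/3$.

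Make $g_*$ constant beyond $X=\Lambda^{3/4}$. This adds a pulse of mass $-g_*(X)$ and removes strength $2g_*(X)$, so the strength remains below $m$. Take $M=(1-o(1))\Lambda/m$ in (\ref{strength}) and (\ref{upc}). Since $h^2=O(\Lambda^{-3/2})$, we obtain
\begin{equation}
V^c_\infty(\Lambda)\le(1+o(1))\,\frac{2\gamma T}{\Lambda^3}\,\frac{m^4}{3}.
\label{cubeup}
\end{equation}

\paragraph{No control does better.}
We use a verification function, as in dynamic programming. Define
\[
\psi(z)=\begin{cases}
\frac83\sqrt{-z}-\frac1{3z},&z\le-a^2,\\[2pt]
z+a^{-2}-a^2,&-a^2\le z\le a^{-2},\\[2pt]
\frac{4m}3\sqrt z-\frac1{3z},&z\ge a^{-2}.
\end{cases}
\]
The equation for $a$ makes the values and first derivatives agree at both junctions. We claim that
\begin{equation}
|\psi'|\le1,\qquad 1+z(\psi-2z\psi')\ge0 .
\label{hjb}
\end{equation}
On the left interval $\psi'=(y^4-4y)/3$ with $y=(-z)^{-1/2}\in(0,1/a]$. This convex function of $y$ has minimum $-1$ and endpoint values $0$ and $1$. On the right interval $\psi'$ decreases from $1$ to $0$. The second expression in (\ref{hjb}) vanishes on the outer intervals and equals $(z+a^2)(a^{-2}-z)$ on the middle one. This proves the claim.

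Set $\Psi(g,p)=g\psi(p/g^2)$ for $g>0$, and $\Psi(-g,-p)=\Psi(g,p)$. Then (\ref{hjb}) says that $|g\,\partial_p\Psi|\le1$ and $p\,\partial_g\Psi\ge-g^2$. Along a profile, $p=g'$ satisfies $dp=-g\,v(dx)$. Between zeros of $g$ the chain rule therefore gives
\[
d\Psi\ge-g^2\,dx-|v|(dx),
\]
where the mean value theorem is used at atoms of $v$.

The zeros of $g$ are simple and isolated, and $g'$ is continuous at them. At each zero $\Psi$ jumps from $\frac83|g'|^{1/2}$ to $\frac{4m}3|g'|^{1/2}$, which is an increase because $m>2$. Also $\Psi\to4m/3$ as $x\to0+$, and $\Psi\le C(|g|+|p|^{1/2})$. So for every profile and every $X>0$,
\begin{equation}
\int_0^Xg^2+\|v\|\ge\frac{4m}3-C\bigl(|g(X)|+|g'(X+)|^{1/2}\bigr).
\label{calib}
\end{equation}

Now take profiles of strength at most $1$ on $[0,L]$, with $L\to\infty$ and $B=\int_0^Lg^2$ bounded. The profile $\tilde g(x)=g(mx)/m$ has strength at most $m$ and square integral $B/m^3$. On some interval $I$ of length $1$ we have $\int_I\tilde g^2=O(1/L)$. Put $S=\sup_I|\tilde g|$. The mean of $\tilde g'$ on $I$ has modulus at most $2S$, and its oscillation is at most $mS$. Thus $|\tilde g'|\le(2+m)S$ on $I$, which gives $\int_I\tilde g^2\ge cS^2$ and $S\to0$. Applying (\ref{calib}) at the midpoint of $I$ gives $B/m^3+m\ge4m/3-o(1)$, that is, $B\ge m^4/3-o(1)$. By (\ref{down}) this matches (\ref{cubeup}).

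We have proved the following.

\begin{theorem}
Fix $\gamma,\omega,T>0$. For each fixed finite $N$, as $\Lambda\to\infty$,
\[
V_N^c(\Lambda)\sim K_N\,T\Bigl(\frac{2\gamma}3\Bigr)^{1-3^{1-N}}\Lambda^{-3+3^{1-N}},
\]
with $K_N$ given by (\ref{KN}). For arbitrary controls,
\[
V_\infty^c(\Lambda)\sim\frac{2\gamma T\kappa_c}{\Lambda^3},\qquad
\kappa_c=\frac{16}3a^8(2a+3)^4\approx14.97,
\]
where $a$ is the positive root of $3a^4+4a^3=1$.
\end{theorem}

In forward time, the control built from $g_*$ spends about $24\%$ of its strength on an inverse-square ramp that lowers the spring constant. It then waits, spends the remainder on one stiffening pulse, and waits again until the observation.

\section{Squeezing of the Quantum Oscillator by $N$ Pulses}

In this section we estimate $V_N^q$, with constants independent of $N$. The weight $1/x$ in (\ref{local}) makes a nearly flat segment of the profile cost only the logarithm of its length, and this is the source of the iterated logarithms.

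Let $\log^{(N)}$ be the $N$-fold iterate of $\log^+y=\log\max(y,1)$, and put
\[
\ell_N=\log^{(N)}\Lambda,\qquad\ell_\infty=0,\qquad
Q_N(\Lambda)=\frac{\pi\Lambda^2}{\hbar\gamma}V_N^q(\Lambda).
\]
Set $c_1=1$, and $c_N=1/2$ for $2\le N\le\infty$.

\paragraph{The lower bound.}
Let $g$ be a profile of strength at most $1$ on $[0,L]$, where $L\ge1$, and let $A=\int_0^Lg^2\,dx/x$. We have
\[
g(x)=x-\int_0^x(x-y)g(y)\,v(dy),\qquad (x-y)y\le x^2/4 .
\]
These imply first that $|g(x)|\le4x/3$ on $[0,1]$, and then that $g(x)\ge2x/3$ there. Hence
\begin{equation}
A\ge2/9 .
\label{floor}
\end{equation}

Suppose now that there are at most $N$ pulses. After adding pulses of mass zero we may assume that they are at $x_1,\dots,x_N$, where $0=x_0<x_1<\dots<x_{N+1}=L$. Put
\[
d_k=x_{k+1}-x_k,\qquad P_k=\prod_{j<k}(1+d_j)\ge1+x_k .
\]
Going backwards, $|g|+|g'|$ grows by a factor of at most $1+d_j$ across a segment, and at most $1+|\lambda_j|$ across a pulse. Its value at the origin is $1$. If we write $g(x_k+y)=h+\sigma y$ on the $k$th segment, it follows that
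\begin{equation}
|h|+|\sigma|\ge\frac1{eP_k}.
\label{state}
\end{equation}
Whenever $1+x_k\le Y\le d_k/2$, we have
\begin{equation}
\int_Y^{2Y}\frac{(h+\sigma y)^2}{x_k+y}\,dy\ge\frac13\int_1^2(h+\sigma Yz)^2dz\ge c\,(|h|+|\sigma|Y)^2 .
\label{block}
\end{equation}
Apply this with $Y=P_k,2P_k,4P_k,\dots$. By (\ref{state}), at most $CAP_k^2$ of these blocks fit in the segment, so $d_k\le2P_k\,2^{CAP_k^2}$. Together with (\ref{floor}) this gives an absolute constant $C_1\ge5$ such that
\begin{equation}
\log P_{k+1}\le C_1AP_k^2,\qquad1\le k\le N .
\label{growth}
\end{equation}

The sharp constant comes from a better estimate of the first step:
\begin{equation}
\log P_2\le A+C\log(2+A).
\label{first}
\end{equation}
To prove it, note that $g(x)=x$ up to $x_1$, so that $x_1\le\sqrt{2A}$. For bounded $A$ the claim follows from (\ref{growth}), and for $d_1\le A^4$ it is immediate. Suppose then that $A$ is large and $d_1>A^4$. Taking $k=1$ and $Y=d_1/2$ in (\ref{block}) gives $|\sigma|d_1\le C\sqrt A$. Since $\sigma=1-\lambda_1h$ with $|\lambda_1|\le1$ and $h>0$, we have $h\ge1-|\sigma|$. Therefore $h+\sigma y\ge1-CA^{-3/2}$ for $0\le y\le d_1/A^2$, and
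\[
A\ge(1-CA^{-3/2})^2\log\frac{d_1}{A^2\sqrt{2A}} .
\]
This proves (\ref{first}).

Put $Z_k=4C_1AP_k^2$, so that $Z_k\ge P_k$. By (\ref{growth}),
\[
\log Z_{k+1}\le\log Z_k+Z_k/2\le Z_k .
\]
Since $L\le P_{N+1}\le Z_{N+1}$, we conclude that
\begin{equation}
\log^{(N)}L\le\log Z_2\le2A+C\log(2+A).
\label{tower}
\end{equation}
For $N=1$, (\ref{first}) gives the stronger bound $\log L\le A+C\log(2+A)$.

Apply these bounds to the profile in (\ref{down}), with $\Lambda$ large. There $\log L\ge\ell_1-\log\ell_1$. Since $\log^+$ is $1$-Lipschitz, we also have $\log^{(N)}L\ge\ell_N-1$ for all $N\ge2$. Thus $A\ge c_N\ell_N-C\log(2+\ell_N)$ for every $N$. The factor $1-C\delta$ costs only a constant, because $\delta\ell_N\le1$. Hence
\begin{equation}
Q_N(\Lambda)\ge c_N\ell_N-C\log(2+\ell_N).
\label{qlow}
\end{equation}

\paragraph{A matching sequence.}
Assume first that $\ell_N\ge20$. Put $b_k=\ell_{N+1-k}$, so that $b_1=\ell_N$, $b_{k+1}=e^{b_k}$ and $b_N=\log\Lambda$. Let $\zeta$ be the zigzag (\ref{zigzag}) with
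\[
h_1=1,\qquad\sigma_k=b_k^{-2}e^{-b_k/2},\qquad h_{k+1}=b_k\sigma_k\qquad(1\le k<N).
\]
Both the heights and the slopes decrease, and $h_k^2b_k=b_{k-1}^{-2}$ for $k\ge2$. We have $\lambda_1=1+\sigma_1$, and $\lambda_k\le2/b_{k-1}$ for $k\ge2$. So the strength is at most $1+5/b_1$.

Since $b_k^{-2}\le h_k\le1$, the gaps satisfy
\[
e^{b_k/2}\le d_k\le2b_k^2e^{b_k/2}\qquad(1\le k<N).
\]
By induction $x_k\le b_k$, because $b_k\ge20$ gives $x_{k+1}\le3b_k^2e^{b_k/2}\le b_{k+1}$. In particular $x_{k+1}\le2d_k$. It follows that
\[
\int_{x_k}^{x_{k+1}}x\zeta'^2\le2\sigma_k^2d_k^2\le8h_k^2,\qquad
\int_{x_k}^{x_{k+1}}\frac{\zeta^2}x\le h_k^2\log x_{k+1}.
\]
The last quantity is at most $b_1/2+\log(3b_1^2)$ for $k=1$, and at most $b_{k-1}^{-2}$ for $k\ge2$. Summing, we obtain for $N\ge2$
\begin{equation}
\begin{gathered}
\int_0^{x_N}\frac{\zeta^2}x\le\frac{b_1}2+C\log b_1,\qquad
\int_0^{x_N}(1+x)\zeta'^2\le C,\\
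|\zeta|\le1,\qquad h_N^2\log\Lambda\le1,\qquad x_N\le\log\Lambda .
\end{gathered}
\label{zeta}
\end{equation}
For $N=1$ the profile is simply $\min(x,1)$.

Take $M=\Lambda/(1+6/b_1)$. For large $\Lambda$, (\ref{strength}) gives $\|u\|\le\Lambda$. The thermal term in (\ref{qvar}) is at most $T/M^2$, because $|\Phi_M\zeta|\le|\phi|$. So (\ref{upq}) gives
\begin{equation}
Q_N(\Lambda)\le c_N\ell_N+C\log(2+\ell_N).
\label{qup}
\end{equation}
When $N=1$ the leading term comes from $h^2\log M$, and when $N\ge2$ it comes from the integral of $\zeta^2/x$.

If $\ell_N<20$, which includes $N=\infty$, we use only $n(\Lambda)$ pulses, where $n(\Lambda)$ is the largest index $n$ with $\ell_n\ge20$. For large $\Lambda$ we have $n\ge2$ and $\ell_n<e^{20}$. Thus $Q_N\le Q_n\le C$, and (\ref{qup}) holds in this case too.

Combining (\ref{qlow}) and (\ref{qup}) gives our main result.

\begin{theorem}
Fix $\gamma,\omega,\hbar>0$ and $T\ge0$. There are constants $C$ and $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$ and all $1\le N\le\infty$,
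\[
\Bigl|\frac{\pi\Lambda^2}{\hbar\gamma}V_N^q(\Lambda)-c_N\ell_N\Bigr|\le C\log(2+\ell_N).
\]
Here $\ell_N$ is the $N$-fold iterated logarithm of $\Lambda$, $c_1=1$, and $c_N=1/2$ for $N\ge2$. The lower bound allows pulses of either sign, and the upper bound is achieved with stiffening pulses alone.
\end{theorem}

\section{Squeezing and the Number of Pulses}

In this section we show that $Q_\infty(\Lambda)$ converges to the universal constant
\begin{equation}
\kappa_q=\inf\{E(g):g\text{ is a profile on }[0,\infty)\text{ of strength at most }1\},
\label{kq}
\end{equation}
and we count the pulses needed to approach it. By (\ref{floor}), $\kappa_q\ge2/9$.

\paragraph{Passing to the limit.}
For a control with $\|u\|\le\Lambda$, put $f(x)=\Lambda G(x/\Lambda)$. Then $E(f)=\Lambda^2E(G)$ and
\[
f''+\frac\gamma\Lambda f'+\Bigl(\frac{\omega^2}{\Lambda^2}+v_\Lambda\Bigr)f=0,\qquad\|v_\Lambda\|\le1 .
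\]
Gronwall's inequality bounds $f$ and $f'$ on bounded intervals, uniformly for $\Lambda\ge1$. So any sequence with $\Lambda\to\infty$ has a subsequence along which $f$ converges locally uniformly and $v_\Lambda$ converges vaguely on $[0,\infty)$. The integral form of the equation shows that the limit is a profile of strength at most $1$. Fatou's lemma in (\ref{E}), together with (\ref{qvar}) and Theorem 2, gives
\begin{equation}
\kappa_q\le\liminf_{\Lambda\to\infty}Q_\infty(\Lambda)<\infty .
\label{liminf}
\end{equation}

\paragraph{Reduction to a polygon.}
We claim that for each $\epsilon\in(0,1)$ there is a profile $g_0$ with finitely many pulses on an interval $[0,Z]$ such that
\begin{equation}
Z\ge1/\epsilon,\quad g_0(Z)=0,\quad|Zg_0'(Z-)|\le\epsilon,\quad\|v\|\le1+\epsilon,\quad E(g_0)\le\kappa_q+\epsilon .
\label{polygon}
\end{equation}
In the last inequality $g_0$ is extended by zero.

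Start from a profile $g$ of strength at most $1$ with $E(g)<\kappa_q+\epsilon/2$. We look for a good point at which to cut it off. Put
\[
J(X)=g(X)^2+\int_X^{2X}\frac{(g(x)-g(X))^2}{x-X}\,dx .
\]
Let $E_R$ denote the right side of (\ref{E}) for $g$, with the lower limits $0$ replaced by $R$. Then $E_R\to0$ as $R\to\infty$, and the mean of $J$ over $[R,2R]$ is at most $2E_R$.

Next, for each $\alpha>0$ the set $\mathcal S=\{x:|g'(x+)|>\alpha|g(x)|\}$ has density zero. To see this, fix $D>3/\alpha$ and let $X\to\infty$ within $\mathcal S$. The mass of $|v|$ beyond $X$ tends to zero, so Gronwall's inequality gives
\[
\frac{(g,g')(X+y)}{g'(X)}=\Bigl(\frac{g(X)}{g'(X)}+y,\,1\Bigr)+o(1)
\]
uniformly for $0\le y\le D$, with derivatives taken from the right. Hence $\mathcal S$ misses $[X+3/\alpha,X+D]$. Every sufficiently distant interval of length $D$ therefore meets $\mathcal S$ in a set of measure at most $3/\alpha$, and $D$ was arbitrary.

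Consequently there is a sequence $X\to\infty$, avoiding the atoms of $v$, along which $g(X)\ne0$, $g'(X)/g(X)\to0$ and $J(X)\to0$. Let $g_X$ equal $g$ on $[0,X]$, equal $g(X)(2-x/X)$ on $[X,2X]$, and vanish afterwards. On $[0,2X]$ it is a profile of strength at most
\[
1+|g'(X)/g(X)|+1/X=1+o(1).
\]
Its final slope multiplied by $2X$ is $-2g(X)=o(1)$. The difference $g-g_X$ vanishes to the left of $X$, and (\ref{E}) with the origin moved to $X$ gives
\[
E(g-g_X)\le C\bigl(J(X)+E_X\bigr)\to0 .
\]
So for a large $X$ in the sequence, $g_X$ satisfies the inequalities in (\ref{polygon}) strictly, with $Z=2X$.

It remains to make the number of pulses finite. Partition $(0,X]$ into short half-open cells, and move the mass of the measure of $g_X$ in each cell to the right endpoint. This does not increase the strength. As the mesh tends to zero, the integral equation shows that the new profiles converge uniformly on bounded intervals, with derivatives converging boundedly almost everywhere. They are affine beyond $X$, with a zero tending to $2X$. When cut off at that zero they converge to $g_X$ in $H^1(\mathbb R)$. This proves (\ref{polygon}).

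\paragraph{Attaching the zigzag.}
Let $g_0$ have $r=r(\epsilon)$ pulses and final slope $p$. Let $\zeta$ be the zigzag of Section 4 with $n=n(\Lambda)$ pulses, for which $b_1<e^{20}$ in (\ref{zeta}). Define
\[
f(x)=pZ\,\zeta\Bigl(\frac{x-Z}Z\Bigr)\quad(x\ge Z),\qquad f(x)=0\quad(x<Z).
\]
Then $g_0+f$ has no corner at $Z$. It is a profile with $r+n$ pulses and strength at most $1+\epsilon+2/Z\le1+3\epsilon$, and it is constant beyond $Z(1+x_n)\le2Z\log\Lambda$. With $M=\Lambda/(1+4\epsilon)$ it gives a control of strength at most $\Lambda$, for large $\Lambda$.

Since $|pZ|\le\epsilon$, (\ref{upq}) and (\ref{zeta}) give $E(\Phi_Mf)\le C\epsilon^2$ for large $\Lambda$, with $C$ independent of $\epsilon$. The functions $(\Phi_Mg_0)(x/M)$ converge to $g_0$ in $H^1$, so $E(\Phi_Mg_0)\to E(g_0)$. By (\ref{upc}) and (\ref{zeta}), the thermal term in (\ref{qvar}) is $o(\Lambda^{-2})$. The triangle inequality for $\sqrt E$ now gives
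\begin{equation}
\limsup_{\Lambda\to\infty}Q_{n(\Lambda)+r}(\Lambda)\le(1+4\epsilon)^2\bigl(\sqrt{\kappa_q+\epsilon}+C\epsilon\bigr)^2 .
\label{limsup}
\end{equation}
Letting $\epsilon\to0$ and using (\ref{liminf}), we see that $Q_\infty\to\kappa_q$.

Finally, let $\log^*\Lambda$ be the least $N$ with $\ell_N\le1$, so that $n(\Lambda)\le\log^*\Lambda$. Given $K>1$, choose $\epsilon$ so that the right side of (\ref{limsup}) is less than $K\kappa_q$. Then for large $\Lambda$, $\log^*\Lambda+r$ pulses come within a factor $K$ of $V_\infty^q$. Conversely, if $Q_N\le KQ_\infty$, then Theorem 2 bounds $\ell_N$ by a constant $C_K$, and so $\log^*\Lambda\le N+\log^*C_K$. This establishes the last result.

\begin{theorem}
Fix $\gamma,\omega,\hbar>0$ and $T\ge0$. As $\Lambda\to\infty$,
\[
V_\infty^q(\Lambda)\sim\frac{\hbar\gamma\,\kappa_q}{\pi\Lambda^2},
\]
where $\kappa_q\in[2/9,\infty)$ is the absolute constant (\ref{kq}). For each fixed $K>1$, the least $N$ such that $V_N^q(\Lambda)\le KV_\infty^q(\Lambda)$ is $\log^*\Lambda+O(1)$. The implied constant depends only on $K$ and the fixed parameters.
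\end{theorem}

To summarize, at large total strength the best single pulse in Lamb's model can be improved by a factor of order $\log\Lambda$ in the quantum case and of order $\Lambda$ in the classical case, and by no more. We have also found how much of this gain each additional pulse provides. We have not found a closed form for $\kappa_q$, and our theorems do not cover pulses of bounded amplitude or baths with a frequency cutoff.

\bigskip
\noindent{\bf References}
\begin{description}

\item Agarwal, G.S. and M.S. Kim [2011] Squeezed states of quadratically kicked nanomechanical oscillators, arXiv:1109.3905.

\item Asjad, M., G.S. Agarwal, M.S. Kim, P. Tombesi, G. Di Giuseppe and D. Vitali [2014] Robust stationary mechanical squeezing in a kicked quadratic optomechanical system, {\it Phys. Rev. A} {\bf 89}, 023849.

\item Bloch, A.M. and A.G. Rojo [2000] Control of squeezed states, arXiv:cond-mat/0002345.

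\item Ford, G.W., J.T. Lewis and R.F. O'Connell [1988] Quantum Langevin equation, {\it Phys. Rev. A} {\bf 37}, 4419--4428.

\item Galve, F. and E. Lutz [2008] Nonequilibrium thermodynamics of a squeezed harmonic oscillator, arXiv:0811.2938.

\item Janszky, J. and P. Adam [1992] Strong squeezing by repeated frequency jumps, {\it Phys. Rev. A} {\bf 46}, 6091.

\item Lamb, H. [1900] On a peculiarity of the wave-system due to the free vibrations of a nucleus in an extended medium, {\it Proc. London Math. Soc.} {\bf 32}, 208--211.

\item Leibscher, M. and I.Sh. Averbukh [2002] Squeezing of atoms in a pulsed optical lattice, {\it Phys. Rev. A} {\bf 65}, 053816.

\item Marocco, G., D.C. Moore and D. Carney [2026] Three-dimensional squeezing of optically levitated nanospheres, arXiv:2601.22283.

\item Massel, F. [2026] Quantum limits on squeezing, arXiv:2604.22500.

\item Plyukhin, A.V. [2024] Brownian oscillator with time-dependent strength: a delta function protocol, arXiv:2402.12124.

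\item Schmidt, R., A. Negretti, J. Ankerhold, T. Calarco and J.T. Stockburger [2011] Optimal control of open quantum systems: cooperative effects of driving and dissipation, {\it Phys. Rev. Lett.} {\bf 107}, 130404.

\item Zerbe, C. and P. H\"anggi [1995] Brownian parametric quantum oscillator with dissipation, {\it Phys. Rev. E} {\bf 52}, 1533--1543.

\end{description}

\end{document}
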